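# Minimax Trade-offs in Variational Inference: Optimal Rank and the Cost of Leaving the Gaussian Family

Claude

*Autonomous unpublished manuscript*

## Abstract

Variational inference exchanges accuracy for computation through the choice of an inferential model. Bhatia, Kuang, Ma and Wang (2022) bounded this exchange for one algorithm, for posteriors whose curvature exceeds that of a Gaussian prior by at most a matrix with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. We determine the best exchange available to any algorithm, when the dimension is arbitrary and the eigenvectors are unknown.

For rank-$p$ Gaussian models and $\Pi$ gradient evaluations, the minimax excess KL divergence is $\sum_{i>\min(p,\Pi)}\lambda_i^2+\Pi^{-1}(\sum_{i\le\Pi}\lambda_i)^2$, up to logarithms. An efficient algorithm attains this rate knowing only the condition number. For unrestricted inferential models, we determine the minimax KL divergence to the exact posterior up to constants. Both characterizations hold for square-summable spectra satisfying a doubling condition.

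When $\lambda_i=i^{-\beta}$, coming within $\varepsilon$ of the best Gaussian takes $\varepsilon^{-\max\{1,1/(2\beta-1)\}}$ evaluations, up to logarithms. Coming within $\varepsilon$ of the posterior takes $\exp\Theta(\varepsilon^{-1/(2\beta+1)})$.

## 1 Introduction

A user of variational inference must choose an inferential model, or approximating family, before spending a limited computational budget. A richer model contains better approximations, but the budget may run out before one is found.

Bhatia et al. (2022) made this tension quantitative for Gaussian models with identity plus low-rank precision. Their analysis leaves three questions open.

1. Their bounds concern one algorithm and need a budget linear in the dimension. Which part of the trade-off is unavoidable?
2. Their guarantee for non-Gaussian posteriors assumes that a certain fixed-point map is a contraction. What happens without this assumption?
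3. They note that the bias of the Gaussian family may exceed all the errors they control, and they propose studying richer models. What does it cost to remove that bias?

We answer these questions with matching upper and lower bounds.

### 1.1 Main ideas

After rescaling the prior, write the posterior as
$$\pi_f(\theta)\propto\exp\big(-\tfrac12|\theta|^2-f(\theta)\big),\qquad\theta\in\mathbb R^d .$$
Fix a nonzero, non-increasing, square-summable sequence $\lambda$, and put $\kappa=1+\lambda_1$. The class $\mathcal P(\lambda)$ consists of all mean-zero posteriors, in all dimensions, with $f\in C^2$ and
$$0\preceq\nabla^2f(\theta)\preceq\Psi\quad\text{for all }\theta,$$
for some matrix $\Psi$ whose $i$th largest eigenvalue is at most $\lambda_i$. This is the pointwise curvature condition of Bhatia et al. (2022, Section 5). Logistic regression with design matrix $X$ satisfies it with $\Psi=X^\top X/4$.

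We call $\lambda$ *regular* if there is $b\ge2$ with $\lambda_i\le b(j/i)^b\lambda_j$ for all $i\le j$. Every power law is regular.

An algorithm may know $d$ and $\lambda$, but not $\Psi$. It evaluates $\nabla f$ at no more than $\Pi$ points, chosen adaptively and possibly at random. It then returns a distribution $\hat q$, which has no further access to $f$.

Let $\mathcal Q_p$ be the set of Gaussians whose precision is $I$ plus a positive semidefinite matrix of rank at most $p$. Let $q^*$ minimize $\mathrm{KL}(q\|\pi)$ over all Gaussians. We study
$$\mathcal M_G(p,\Pi)=\inf_{\hat q\in\mathcal Q_p}\sup_{\pi\in\mathcal P(\lambda)}\Big\{\mathbb E\,\mathrm{KL}(\hat q\|\pi)-\mathrm{KL}(q^*\|\pi)\Big\},\qquad
\mathcal M(\Pi)=\inf_{\hat q}\sup_{\pi\in\mathcal P(\lambda)}\mathbb E\,\mathrm{KL}(\hat q\|\pi),$$
where the infima run over algorithms. The second quantity allows every inferential model, including mixtures and normalizing flows.

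**Informal version of Theorem 1.** For regular $\lambda$, up to logarithms in the last term,
$$\mathcal M_G(p,\Pi)\asymp\underbrace{\sum_{i>p}\lambda_i^2}_{\text{Approximation}}+\underbrace{\sum_{i>\Pi}\lambda_i^2}_{\text{Undiscovered directions}}+\underbrace{\frac1\Pi\Big(\sum_{i\le\Pi}\lambda_i\Big)^2}_{\text{Integration}} .$$

**Informal version of Theorem 2.** For regular $\lambda$ and $\ell=\log\Pi$,
$$\mathcal M(\Pi)\asymp R(\ell):=\sum_{i\ge\ell}\lambda_i^2\,\min\Big\{1,\frac{\log(ei/\ell)}{\ell}\Big\}^2 .$$

For $\lambda_i=i^{-\beta}$, the budgets needed for error $\varepsilon$ are as follows.

| | $1/2<\beta<1$ | $\beta\ge1$ |
|---|---|---|
| Bhatia et al., upper bound for Gaussian posteriors | $d\,\varepsilon^{-(3\beta+1)/(2\beta-1)}$ | $d\,\varepsilon^{-3-1/(2\beta-1)}$ |
| Gaussian models, excess error | $\Theta(\varepsilon^{-1/(2\beta-1)})$ | $\widetilde\Theta(\varepsilon^{-1})$ |
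| All models, total error | $\exp\Theta(\varepsilon^{-1/(2\beta+1)})$ | $\exp\Theta(\varepsilon^{-1/(2\beta+1)})$ |

Theorem 1 exploits the symmetry of the mean Hessian. Stein's identity estimates its $(i,j)$ entry from either the $i$th or the $j$th coordinate of the gradient, and we use whichever should fluctuate less. Ordering directions in this way seems to require knowing $\Psi$. We show that Gram–Schmidt, applied to sampled gradients in their order of arrival, provides a good enough ordering.

For Theorem 2, we encode a posterior by the velocity of a flow that carries the prior to it. The velocity is a function of Gaussian noise, and we show that its smoothness in each direction is governed by $\Psi$. A weighted Hermite expansion then bounds the number of distinguishable posteriors.

**Related work.** Convergence guarantees for full-covariance Gaussian variational inference include Lambert et al. (2022), Diao et al. (2023), Domke et al. (2023) and Kim et al. (2026). Their costs grow at least linearly with $d$. Kim et al. (2025) obtain nearly dimension-free guarantees relative to the best mean-field approximation. Park et al. (2026) prove a lower bound of $\kappa^{1-o(1)}$ queries at fixed accuracy. Our benchmark is the best full-covariance Gaussian, and our bounds describe the dependence on the spectrum and the accuracy.

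For Gaussian posteriors, a gradient is a matrix–vector product, and randomized low-rank approximation applies (Halko et al., 2011). For non-Gaussian posteriors, Zahm et al. (2022) certify dimension reduction from gradients, and we use their logarithmic Sobolev argument. Dimension-free sampling under a Hessian envelope was studied by Freund et al. (2022).

The closest antecedent of Theorem 2 is Bizeul and Klartag (2025). They use Hermite approximation and obtain sharp entropy estimates for Lipschitz functions in high dimension. Adcock et al. (2024) rule out algebraic rates for learning Lipschitz operators under Gaussian measures. Both works measure error under a fixed measure, whereas here the measure is the unknown.

**This paper.** Section 2 gives the algorithm and Section 3 analyzes it. Section 4 establishes the trade-off for Gaussian models, and Section 5 treats general models. The proofs are in the supplement.

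We write $c,C$ for positive universal constants, and $\lesssim$ hides such a constant. A subscript $\lambda$ permits dependence on $\lambda$, but never on $d$, $p$ or $\Pi$. We also set
$$s_n=\sum_{i\le n}\lambda_i,\qquad \tau_j=\sum_{k\ge1}\lambda_k\lambda_{k+j},\qquad \rho(n)=\sum_{i>n}\lambda_i^2+\frac{s_n^2+\lambda_1^2\log^2(en)}{n}.$$

## 2 Stochastic Optimization for Variational Inference

We parametrize $\mathcal N(\mu,L^2)$ by $x=(\mu,L)$, with $L$ symmetric positive definite, and put $\|x\|^2=|\mu|^2+\|L\|_F^2$. Let $\gamma$ denote the standard Gaussian measure. Up to a constant, the KL divergence to $\pi_f$ is $\mathcal L=\mathcal E+h$, where
$$\mathcal E(x)=\mathbb E_{z\sim\gamma}f(\mu+Lz),\qquad h(x)=\tfrac12\|x\|^2-\log\det L .$$

The following facts are standard (Domke, 2020; Park et al., 2026). The energy $\mathcal E$ is convex and $\lambda_1$-smooth, with gradient $(\mathbb E\nabla f,\ \mathrm{sym}(\mathbb E[\nabla^2f]L))$. The minimizer $x^*$ satisfies $(L^*)^{-2}=I+\mathbb E_{q^*}\nabla^2f$, so it lies in
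$$\mathcal D=\{(\mu,L):\kappa^{-1/2}I\preceq L\preceq I\}.$$
The objective is 1-strongly convex everywhere and $2\kappa$-smooth on $\mathcal D$. Hence
$$\tfrac12\|x-x^*\|^2\le\mathcal L(x)-\mathcal L(x^*)\le\kappa\|x-x^*\|^2,\tag{1}$$
where the upper bound requires $x\in\mathcal D$.

**Estimating the gradient.** At $x\in\mathcal D$, a *draw* consists of independent $\theta,\theta'\sim\mathcal N(\mu,L^2)$ together with
$$g=\nabla f(\theta)-\nabla f(\theta'),\qquad y=\tfrac12L^{-2}(\theta-\theta').$$
Stein's identity gives $\mathbb E[gy^\top]=H:=\mathbb E\nabla^2f(\theta)$. The following procedure uses $4n$ evaluations.

> **Estimate$(x,n)$**
>
> 1. Take $n$ draws and apply Gram–Schmidt to $g_1,\dots,g_n$ in order, skipping zero residuals. Pad the result to an orthonormal system $U$ of $\min(n,d)$ columns. Put $P=UU^\top$.
> 2. Take $n$ new draws. Let $A$ be the average of $gy^\top$, and let $\hat v$ be the average of $\nabla f(\theta)$.
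> 3. Let $B$ be the symmetric matrix that agrees with $U^\top AU$ on and below the diagonal.
> 4. Return $\hat v$ and $\hat H=UBU^\top+(I-P)AP+PA^\top(I-P)$.

**Optimizing.** We insert this estimate into proximal gradient descent, with geometrically growing batches.

> **Algorithm 1.** Input: $\kappa,p,\Pi$.
>
> 1. Put $a=\kappa/(\kappa+1)$ and $n=\max\{1,\lfloor\Pi/(16\kappa)\rfloor\}$. Let $T\ge0$ be minimal with $a^Tn\le1$. Start at $x_0=(0,I)$.
> 2. For $t=0,\dots,T-1$, call Estimate$(x_t,\lceil na^{T-1-t}\rceil)$ and set
> $$x_{t+1}=\arg\min_{x\in\mathcal D}\Big\{h(x)+\big\langle(\hat v,\mathrm{sym}(\hat HL_t)),x\big\rangle+\tfrac\kappa2\|x-x_t\|^2\Big\}.$$
> 3. Keep the $p$ largest eigenvalues of $I-L_T$, set the others to zero, and return the resulting Gaussian.

The algorithm uses at most $8(\kappa+1)n\le\Pi$ evaluations if $n>1$, and none if $n=1$.

The proximal map acts on eigenvalues in closed form and fixes the eigenvalue 1. Thus $L_t-I$ has rank $O(\Pi)$ throughout. Each of the $O(\kappa\log\Pi)$ iterations takes $O(d\Pi^2)$ arithmetic operations.

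## 3 Convergence Analysis

Let $Q_j$ be the projection orthogonal to the top $j$ eigenvectors of $\Psi$, with $Q_j=0$ for $j\ge d$. These projections appear only in the analysis.

The first lemma compares the Gram–Schmidt ordering with the unknown one. Its volume argument is related to the analysis of greedy reduced bases by DeVore et al. (2013), but it needs no greedy selection.

**Lemma 1.** Let $w_0\ge\dots\ge w_{n-1}$. Suppose $g_1,\dots,g_n$ satisfy $|Q_jg_t|\le w_j$ for all $t$ and all $j<n$. Put $S_t=\mathrm{span}(g_1,\dots,g_t)$. Then
$$\sum_{t=1}^n\mathrm{dist}(g_t,S_{t-1})^2\le8e^2\sum_{j<n}w_j^2 .$$

**Lemma 2.** Let $\nu$ be 1-strongly log-concave. Let $g,g_1,\dots,g_n$ be independent copies of $\nabla f(\theta)-\nabla f(\theta')$, where $(\theta,\theta')\sim\nu\otimes\nu$. Then
$$\mathbb E\,\mathrm{dist}(g,S_n)^2\le\frac1n\sum_{t<n}\mathbb E\,\mathrm{dist}(g,S_t)^2\lesssim\rho(n).$$

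The first quantity in Lemma 2 controls the bias of $\hat H$, and the second controls its variance.

**Proposition 1 (Gradient estimation).** At every $x\in\mathcal D$, Estimate$(x,n)$ satisfies
$$\mathbb E|\hat v-\mathbb E\nabla f|^2+\mathbb E\|\hat H-H\|_F^2\lesssim\kappa\rho(n).$$

**Proposition 2 (Convergence).** For every $\pi\in\mathcal P(\lambda)$, Algorithm 1 satisfies $\mathbb E\|x_T-x^*\|^2\lesssim\kappa^3\rho(\Pi)$.

The proofs are in Appendix A. They use neither regularity of $\lambda$ nor any quantitative continuity of the Hessian. The centering of $\pi$ is used only to bound the initial distance.

## 4 Statistical and Computational Trade-offs in Gaussian Models

**Theorem 1.**

(a) For every $\lambda$ and every $\pi\in\mathcal P(\lambda)$, Algorithm 1 returns $\hat q\in\mathcal Q_p$ with
$$\mathbb E\,\mathrm{KL}(\hat q\|\pi)-\mathrm{KL}(q^*\|\pi)\lesssim\underbrace{\kappa\sum_{i>p}\lambda_i^2}_{\text{Approximation}}+\underbrace{\kappa^4\Big(\sum_{i>\Pi}\lambda_i^2+\frac{s_\Pi^2+\lambda_1^2\log^2(e\Pi)}{\Pi}\Big)}_{\text{Optimization}} .$$

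(b) If $\lambda$ is regular, then
$$\mathcal M_G(p,\Pi)\gtrsim_\lambda\sum_{i>\min(p,\Pi)}\lambda_i^2+\frac{s_\Pi^2}{\Pi\log^{2b+8}(e\Pi)} .$$

The proof is in Appendix B. Part (b) is assembled from the following hard instances.

**Proposition 3.** Let $m,r\ge1$ be integers, let $0<\delta\le1$, and suppose $\Pi\le m2^r/4$. There is a distribution over even functions $f$ on $\mathbb R^{m(r+2)}$ with $0\preceq\nabla^2f\preceq\delta I$ such that every algorithm returning a Gaussian has average excess error at least $c\,\delta^2m2^{-r}r^{-6}$.

The construction hides independent random matrices in many cells. The best Gaussian depends on their average, while a gradient reveals only matrix–vector products in the cells that it visits.

**Practical implications for inferential model selection.** Take $\lambda_i=i^{-\beta}$. The trade-off changes character at $\beta=1$.

- For $1/2<\beta<1$, we have $\mathcal M_G(p,\Pi)\asymp_\lambda\min(p,\Pi)^{1-2\beta}$, with no logarithms. The bottleneck is finding directions, and the rank should be proportional to the budget.
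- For $\beta\ge1$, the error is $p^{1-2\beta}+1/\Pi$, up to logarithms. The bottleneck is integration. The smallest optimal rank is $\Pi^{1/(2\beta-1)}$, again up to logarithms.

By comparison, the bounds of Bhatia et al. suggest the ranks $(\Pi/d)^{1/(3\beta+1)}$ and $(\Pi/d)^{1/(6\beta-2)}$ in these two regimes.

The optimization term in Theorem 1 does not depend on $p$. The rank can therefore be chosen after training, according to the available storage. Also, the floor of $1/\Pi$ for $\beta>1$ comes from non-Gaussianity: on Gaussian posteriors, randomized low-rank approximation achieves $\Pi^{1-2\beta}$ for every $\beta>1/2$.

## 5 Extensions to General Inferential Models

We now lift the restriction on the output and measure its divergence from the exact posterior.

**Theorem 2.** If $\lambda$ is regular, then for all $\Pi\ge3$,
$$\mathcal M(\Pi)\asymp_\lambda R(\log\Pi).$$
In particular, $\mathcal M(\Pi)\asymp_\lambda(\log\Pi)^{-(2\beta+1)}$ when $\lambda_i=i^{-\beta}$ with $\beta>1/2$.

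The proof is in Appendix C. For the upper bound, Lemma 2 reduces the dimension to a small power of $\Pi$. We then simulate posterior samples and select a member of the following finite model.

**Proposition 4.** Let $\lambda$ be regular, let $k\ge1$ be an integer, and let $n\le e^k$. There is a set $\mathcal N$ of at most $\exp(e^{C_\lambda k})$ members of $\mathcal P(\lambda)$ on $\mathbb R^n$ such that every $\pi\in\mathcal P(\lambda)$ on $\mathbb R^n$ satisfies
$$\min_{\pi'\in\mathcal N}\mathrm{KL}(\pi\|\pi')\lesssim_\lambda R(k).$$

For the lower bound, we construct more separated posteriors than an algorithm has possible transcripts.

**Proposition 5.** There is a universal $C_0$ with the following property. Let $m\ge2$, $0<\delta\le1$ and $\log(m/\delta)\le\ell\le m/C_0$. Then there is a finite set of even functions $f$ on $\mathbb R^m$ with $0\preceq\nabla^2f\preceq\delta I$ on which every algorithm with $\Pi\le e^\ell$ has average KL error at least
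$$c\,\delta^2m\,\log^2(m/\ell)/\ell^2 .$$

**Practical implications.** Under a power law, halving the worst-case total error requires raising the budget to a constant power, at the level of rates. This holds for every inferential model. Drawing an approximate sample from the same posteriors costs only a polynomial in the inverse accuracy (Lemma 4). The exponential cost therefore comes from requiring a stand-alone description of the posterior.

## 6 Discussion

For posteriors with a regular curvature envelope, the spectrum determines the statistical and computational trade-off, and the dimension plays no role. Gaussian inference has polynomial cost with a transition at $\beta=1$. Removing the Gaussian bias has stretched-exponential cost.

The results have three limitations. Theorem 1 leaves logarithmic gaps for $\beta\ge1$. Neither theorem identifies the optimal dependence on the condition number. Finally, the upper bound in Theorem 2 counts gradient evaluations only, and its search over $\mathcal N$ is not computationally efficient.

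# Supplementary Materials

## A Proofs for the Convergence Analysis

We first record three estimates.

Splitting the sum defining $\tau_j$ at $k=n$ gives $\sum_{j<n}\tau_j\le n\rho(n)$.

For $n'\le n$ we have $\sum_{n'<i\le n}\lambda_i^2\le s_n^2/n'$, and therefore
$$\rho(n')\le2(n/n')\rho(n).\tag{2}$$

Finally, a 1-strongly log-concave measure satisfies the Poincaré and logarithmic Sobolev inequalities with constant 1. Integration by parts gives $\mathbb E_\pi\nabla f=-\mathbb E_\pi\theta=0$. Talagrand's inequality and the logarithmic Sobolev inequality for $\gamma$, followed by the Poincaré inequality for $\pi$, give
$$W_2^2(\pi,\gamma)\le\mathbb E_\pi|\nabla f|^2\le\tau_0 .\tag{3}$$

**Proof of Lemma 1.** By a limiting argument we may assume all $w_j>0$. Let $r_1\ge r_2\ge\cdots$ be the distances in decreasing order. At most $d$ are nonzero.

Fix $k\le\min(n,d)$, and put $a(i)=\lfloor\log_2\min(i,k)\rfloor$. Define a matrix $D$, diagonal in the eigenbasis of $\Psi$, by
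$$D_i^2=k\,2^{-a(i)}\,w^2_{2^{a(i)}-1}.$$
Its entries are non-increasing. Grouping coordinates by the value of $a(i)$ shows that
$$|D^{-1}g_t|^2\le\sum_{a:\,2^a\le k}2^a/k\le2 .$$

The product $r_1\cdots r_k$ is at most the $k$-dimensional volume spanned by the corresponding vectors $g_t$. That volume is at most $2^{k/2}D_1\cdots D_k$.

For $i\le k$ we have $D_i^2\le(2k/i)\,w^2_{\lfloor i/2\rfloor}$. Since $k^k/k!\le e^k$,
$$r_k^2\le4e\Big(\prod_{i\le k}w^2_{\lfloor i/2\rfloor}\Big)^{1/k}.$$
Sum over $k$ and apply Carleman's inequality, $\sum_k(a_1\cdots a_k)^{1/k}\le e\sum_ka_k$. ∎

**Proof of Lemma 2.** Any matrix $K$ with $0\preceq K\preceq\Psi$ has the form $\Psi^{1/2}B\Psi^{1/2}$ with $\|B\|_{\rm op}\le1$. Hence $\|KQ_j\|_{\rm op}^2\le\lambda_1\lambda_{j+1}$. Von Neumann's trace inequality also gives
$$\|KQ_j\|_F^2=\mathrm{tr}\big(\Psi\cdot B\Psi^{1/2}Q_j\Psi^{1/2}B\big)\le\tau_j .$$

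The Poincaré inequality now yields $\mathbb E|Q_jg|^2\le2\tau_j$. Moreover, $|Q_jg|$ is a $\sqrt{2\lambda_1\lambda_{j+1}}$-Lipschitz function of $(\theta,\theta')$. By concentration, $w_j=\max_{t\le n}|Q_jg_t|$ satisfies
$$\mathbb Ew_j^2\lesssim\tau_j+\lambda_1\lambda_{j+1}\log(en).$$
The sum over $j<n$ is $O(n\rho(n))$.

Apply Lemma 1, noting that $\mathrm{dist}(g,S_t)$ and $\mathrm{dist}(g_{t+1},S_t)$ have the same law. The first inequality of the lemma holds because the spaces $S_t$ increase. ∎

**Proof of Proposition 1.** By the Poincaré inequality, the variance of $\hat v$ is at most $\tau_0/n\le\rho(n)$.

Condition on the first stage, and complete $U$ to an orthonormal basis $(e_i)$. In this basis, $\hat H_{ij}=\hat H_{ji}=A_{ij}$ for $j\le\min(i,n)$, and all other entries vanish. Let $g^{(j)}$ be the component of $g$ orthogonal to $e_1,\dots,e_{j-1}$, so that $|g^{(j)}|\le\mathrm{dist}(g,S_{j-1})$. Then
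$$\mathbb E\|\hat H-H\|_F^2\le\frac2n\sum_{j\le\min(n,d)}\mathbb E\big[y_j^2|g^{(j)}|^2\big]+\|(I-P)H\|_F^2 .\tag{4}$$

Since $\mathrm{Cov}(y)\preceq(\kappa/2)I$, Bessel's inequality bounds the last term by $(\kappa/2)\,\mathbb E\,\mathrm{dist}(g,S_n)^2$.

For the first term, let $\partial_j$ denote differentiation in $(\theta,\theta')$ along $(e_j/2,-e_j/2)$. Gaussian integration by parts gives, for $F=g^{(j)}$,
$$\mathbb E[y_j^2|F|^2]=\mathrm{Var}(y_j)\,\mathbb E|F|^2+2\,\mathbb E[y_j\langle F,\partial_jF\rangle].$$
By Young's inequality,
$$\mathbb E[y_j^2|F|^2]\le\kappa\,\mathbb E|F|^2+4\,\mathbb E|\partial_jF|^2 .$$
Also $\partial_jg=\frac12(\nabla^2f(\theta)+\nabla^2f(\theta'))e_j$, so $\sum_j|\partial_jg^{(j)}|^2\le\tau_0$.

Insert these bounds into (4), average over the first stage, and apply Lemma 2. ∎

**Proof of Proposition 2.** Put $\Delta_t=(\mathbb E\|x_t-x^*\|^2)^{1/2}$. By (3), $|\mathbb E_\gamma\nabla f|\le\lambda_1\sqrt{\tau_0}$. Strong convexity then gives
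$$\Delta_0^2\le\|\nabla\mathcal L(x_0)\|^2=|\mathbb E_\gamma\nabla f|^2+\|\mathbb E_\gamma\nabla^2f\|_F^2\le\kappa^2\tau_0 .$$

The exact gradient step is nonexpansive, the proximal map is $a$-Lipschitz, and their composition fixes $x^*$. Since $\|L_t\|_{\rm op}\le1$, Proposition 1 and (2) give
$$\Delta_{t+1}\le a\Delta_t+C(1-a)\big(\kappa\rho(n)\,a^{-(T-1-t)}\big)^{1/2}.$$
We have $(1-a)\sum_{s\ge0}a^{s/2}\le2$ and $a^T\le1/n$. Therefore $\Delta_T^2\lesssim\kappa^2\tau_0/n^2+\kappa\rho(n)\lesssim\kappa^2\rho(n)$. Finally, (2) gives $\rho(n)\lesssim\kappa\rho(\Pi)$. ∎

## B Proofs for the Trade-off in Gaussian Models

**Adding lower bounds.** Take finitely many independent hard instances $f_j$, each even, in dimensions $n_j$. Suppose $0\preceq\nabla^2f_j\preceq\delta_jI$ with $\delta_j\le\lambda_{n_1+\dots+n_j}$. Their product posterior lies in $\mathcal P(\lambda)$.

For any $q$ with block marginals $q_j$,
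$$\mathrm{KL}(q\|\otimes_j\pi_j)\ge\sum_j\mathrm{KL}(q_j\|\pi_j),$$
with equality when $q$ is a product. In particular, the best Gaussian is a product.

An algorithm for the product problem yields an algorithm for any one block with the same budget, by simulating the other blocks. Average-case lower bounds therefore add over blocks, for both the excess error and the total error.

**Proof of Theorem 1.** (a) The $i$th eigenvalue of $I-L^*$ is at most $\lambda_i/2$. By the Eckart–Young theorem, the truncated output $\hat x\in\mathcal D$ satisfies
$$\|\hat x-x^*\|\le2\|x_T-x^*\|+\Big(\sum_{i>p}\lambda_i^2\Big)^{1/2}.$$
Apply (1) and Proposition 2.

(b) We prove three lower bounds.

First take $f(\theta)=\frac12\sum_{i\le d}\lambda_i\theta_i^2$ and let $d\to\infty$. The eigenvalues of $I-L^*$ are at least $\lambda_i/(2\kappa)$. By (1) and Eckart–Young, $\mathcal M_G\ge\sum_{i>p}\lambda_i^2/(8\kappa^2)$.

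Next apply Proposition 3 to blocks with $r=1$, $m_j=2^j\Pi$ and $\delta_j=\lambda_{6m_j}/\kappa$, for $j\ge1$. Adding the bounds and using regularity gives
$$\mathcal M_G\gtrsim\sum_jm_j\delta_j^2\gtrsim_\lambda\sum_{i>\Pi}\lambda_i^2 .$$

Finally choose $m\le\Pi$ maximizing $m\lambda_m$, so that $m\lambda_m\ge s_\Pi/\log(e\Pi)$. Apply Proposition 3 with $r=\lceil\log_2(4\Pi/m)\rceil$ and $\delta=\lambda_{m(r+2)}/\kappa$. Regularity gives $\delta\gtrsim_\lambda\lambda_mr^{-b}$, and hence
$$\mathcal M_G\gtrsim_\lambda\frac{m^2\lambda_m^2}{\Pi\, r^{2b+6}} .$$
Since $r\lesssim\log(e\Pi)$, the claim follows. ∎

**Proof of Proposition 3.**

*Step 1: construction.* Put $N=2^r$. Split $\mathbb R$ into two sets of Gaussian measure $1/2$, according to whether $|t|$ exceeds its median. Choose smooth even functions $\beta_0,\beta_1:\mathbb R\to[0,1]$ with disjoint supports in these sets. We can arrange that each equals 1 on a set of measure at least $\frac12(1-\frac1{2r})$, with $|\beta_i'|\lesssim r$ and $|\beta_i''|\lesssim r^2$.

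For $s\in\{0,1\}^r$ and $y\in\mathbb R^r$, let $\varphi_s(y)=\prod_i\beta_{s_i}(y_i)$. These functions have disjoint supports, and
$$\tfrac1{2N}\le\mathbb E_\gamma\varphi_s\le\tfrac1N,\qquad|\nabla\varphi_s|\lesssim r^{3/2},\qquad\|\nabla^2\varphi_s\|_{\rm op}\lesssim r^3 .$$

Write $\theta=(y_1,\dots,y_m,z,z')$, with $y_a\in\mathbb R^r$ and $z,z'\in\mathbb R^m$. Let $\chi=\chi_0(|z|^2/m)\,\chi_0(|z'|^2/m)$, where $\chi_0$ is a smooth cutoff equal to 1 on $[0,8]$ and to 0 beyond 9.

Let $A_{a,s}$ be independent $m\times m$ matrices with independent $\mathcal N(0,\epsilon^2/m^2)$ entries, where $\epsilon$ is a small universal constant. Define
$$G(\theta)=\chi\sum_{a,s}\varphi_s(y_a)\sin(z^\top A_{a,s}z').$$

*Step 2: curvature.* A net argument over $N^mC^m$ points shows that, with probability at least $49/50$,
$$\Big|\sum_ac_a\,u^\top A_{a,s_a}v\Big|\le C\sqrt{r/m}\tag{5}$$
for all $s_1,\dots,s_m$ and all unit vectors $c,u,v\in\mathbb R^m$.

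Near any point, at most one cell $s_a$ is active for each $a$. Put $t_a=z^\top A_{a,s_a}z'$, and let $\partial$ be a unit directional derivative. On the support of $\chi$, (5) gives
$$\sum_a(\partial t_a)^2\lesssim r,\qquad\sum_a|\partial^2t_a|\lesssim\sqrt r .$$
The sum $G_0$ multiplying $\chi$ therefore satisfies $|G_0|\le m$, $|\partial G_0|\lesssim\sqrt m\,r^{3/2}$ and $|\partial^2G_0|\lesssim r^3$. Since $|\partial\chi|\lesssim m^{-1/2}$ and $|\partial^2\chi|\lesssim m^{-1}$, we obtain $\|\nabla^2G\|_{\rm op}\lesssim r^3$ everywhere.

Put $\varsigma=(1+\delta/2)^{-1/2}$ and $\eta=c_0\delta r^{-3}$, and set
$$f(\theta)=\tfrac\delta4|\theta|^2+\eta\,G(\theta/\varsigma).$$
This function is even. For small $c_0$, it satisfies $0\preceq\nabla^2f\preceq\delta I$ on the event (5).

*Step 3: the mean Hessian.* Let $M=\mathbb E_\gamma\nabla^2G$. By parity, only its $(z,z')$ block and the transpose of that block can be nonzero. Stein's identity expresses this block as
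$$M'=\sum_{a,s}(\mathbb E_\gamma\varphi_s)\,\mathbb E_\gamma\big[zz'^\top\chi\sin(z^\top A_{a,s}z')\big].$$
Replacing $\sin t$ by $t$ gives
$$M_0=\bar\chi\sum_{a,s}(\mathbb E_\gamma\varphi_s)A_{a,s},\qquad \bar\chi=\Big(\mathbb E_\gamma\big[\chi_0(|z|^2/m)\,|z|^2/m\big]\Big)^2\ge\tfrac13 .$$

The variables $z_iz_j'$ are orthonormal. For $t=z^\top Az'$, Bessel's inequality and hypercontractivity therefore give
$$\|\mathbb E_\gamma[zz'^\top\chi\sin t]\|_F\le\|A\|_F,\qquad\|\mathbb E_\gamma[zz'^\top\chi(\sin t-t)]\|_F\lesssim\|A\|_F^3 .$$
The summands of $M'$ and $M_0$ are independent and odd in $A_{a,s}$. With $\omega=\epsilon\sqrt{m/N}$, it follows that
$$\mathbb E\|M\|_F^2\le2\omega^2,\qquad\mathbb E\|M'-M_0\|_F^2\lesssim\epsilon^4\omega^2 .\tag{6}$$

*Step 4: what queries reveal.* Strengthen the oracle so that a query returns $A_{a,s_a}z'$ and $A_{a,s_a}^\top z$ for every active cell. These answers determine $\nabla f$. Let $n_{a,s}$ count the visits to cell $(a,s)$, so that $\sum_sn_{a,s}\le\Pi$ for each $a$.

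We condition successively on the answers, as in matrix–vector lower bounds (Simchowitz et al., 2018). Given the transcript and the algorithm's randomness, the matrices remain independent and Gaussian. Each retains an unobserved block whose side lengths are at least $(m-n_{a,s})_+$. Its total conditional variance is thus at least $\epsilon^2(1-2n_{a,s}/m)$.

Since $\Pi\le mN/4$, the total conditional variance of $M_0$ is at least $\omega^2/72$. Every Gaussian vector $Y$ satisfies $\mathbb E|Y|^4\le3(\mathbb E|Y|^2)^2$. By the Paley–Zygmund inequality, any estimate of $M_0$ has error at least $\omega/12$ with probability at least $1/12$.

Apply Markov's inequality to each bound in (6), with failure probability $1/50$, and fix $\epsilon$ small. For any estimator $\hat M$, with probability at least $1/50$, the event (5) holds and
$$\|\hat M-M\|_F\ge\omega/24,\qquad\|M\|_F\le C\omega .\tag{7}$$

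*Step 5: reduction to inference.* Write the objective as $\mathcal L_0+\eta\mathcal E_G$, where $\mathcal L_0$ corresponds to $G=0$. The minimizer of $\mathcal L_0$ is $x_0=(0,\varsigma I)$, and $\nabla\mathcal E_G(x_0)=(0,M/\varsigma)$.

On the event (5), strong convexity gives $\|x^*-x_0\|\lesssim\eta\|M\|_F$, and $\nabla\mathcal E_G$ is $Cr^3$-Lipschitz. Stationarity at $x^*$ then gives
$$\big\|\nabla\mathcal L_0(x^*)+\eta(0,M/\varsigma)\big\|\lesssim\eta^2r^3\|M\|_F .$$

Project the algorithm's output $\hat x$ onto $\{2^{-1/2}I\preceq L\preceq I\}$. This set contains $x^*$, and $\nabla\mathcal L_0$ is 4-Lipschitz on it. Let $\hat M$ be the matrix component of $-(\varsigma/\eta)\nabla\mathcal L_0$ at the projected point. Then
$$\|\hat M-M\|_F\le\frac4\eta\|\hat x-x^*\|+Cc_0\|M\|_F .$$

For small $c_0$, (7) forces $\|\hat x-x^*\|\gtrsim\eta\omega$. By (1), the excess error is then at least $c\,\delta^2m/(Nr^6)$. The law of $f$ conditioned on (5) is the required distribution. ∎

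## C Proofs for General Inferential Models

### C.1 Preliminaries

Let $B$ be a Brownian motion, and define $V_t(x)=-\log\mathbb E\,e^{-f(x+B_{1-t})}$.

Prékopa's theorem shows that $V_t$ is convex. Its Hessian is a tilted average of $\nabla^2f$ minus a covariance matrix, so $0\preceq\nabla^2V_t\preceq\Psi$. It solves
$$\partial_tV+\tfrac12\Delta V=\tfrac12|\nabla V|^2 .\tag{8}$$
For $t\le t_0<1$, its spatial derivatives of order at least three are bounded, since they are multiples of cumulants of strongly log-concave measures. The calculations below are made up to $t_0$ and extended by taking limits.

The Föllmer process solves $dX_t=-\nabla V_t(X_t)\,dt+dB_t$ with $X_0=0$. Its law has density proportional to $e^{-f(B_1)}$ with respect to Wiener measure (see Lehec, 2013). In particular, $X_1\sim\pi_f$ and $\nabla V_t(X_t)=\mathbb E[\nabla f(X_1)\mid X_t]$.

We also use the heat-flow transport of Kim and Milman (2012), in the form
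$$T_0(z)=z,\qquad\partial_sT_s(z)=-\Gamma_f(s,z),\qquad\Gamma_f(s,z)=\nabla V_{s^2}(sT_s(z)).$$
By (8), the densities proportional to $\gamma(y)e^{-V_{s^2}(sy)}$ solve the continuity equation of this flow. Hence $sT_s(z)$ has the law of $X_{s^2}$ when $z\sim\gamma$. Norms of $\Gamma_f$ are taken in $L^2(ds\otimes\gamma)$.

Finally, put $D(\pi,\pi')=-2\log\int\sqrt{\pi\pi'}$. Jensen's inequality gives, for every $q$,
$$D(\pi,\pi')\le\mathrm{KL}(q\|\pi)+\mathrm{KL}(q\|\pi').\tag{9}$$
Taking $q=\pi$ or $q=\pi'$ shows that $D$ is at most either KL divergence.

**Lemma 3.** Let $\pi_f,\pi_g\in\mathcal P(\lambda)$ have the same dimension.

(a) $\mathrm{KL}(\pi_f\|\pi_g)\le2\kappa\min\{D(\pi_f,\pi_g),\tau_0\}$.

(b) $\mathrm{KL}(\pi_f\|\pi_g)\le\kappa^2\|\Gamma_f-\Gamma_g\|^2$ and $\|\Gamma_f\|^2\le\tau_0$.

(c) For $W\succeq0$ and $K_l=\partial_l\nabla^2V_t(X_t)$,
$$\mathbb E\int_0^1\sum_l\mathrm{tr}(K_lWK_lW)\,dt\le\mathrm{tr}(W\Psi W\Psi).$$

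**Lemma 4.** For $\pi\in\mathcal P(\lambda)$ and $0<\eta<1/2$, one can draw a sample within total variation distance $\eta$ of $\pi$ using $O_\lambda(\eta^{-3})$ evaluations.

Both lemmas are proved in Section C.5.

We need two properties of $R$ for regular $\lambda$:
$$R(\ell)\gtrsim_\lambda\ell^{-2b-2},\qquad R(A\ell)\asymp_{\lambda,A}R(\ell)\quad(A\ge1).\tag{10}$$
The first follows by keeping one term of the sum. For the second, the terms with $i\ge A\ell$ change by bounded factors. The terms with $\ell\le i<A\ell$ are controlled by those with $A\ell\le i<2A\ell$.

### C.2 Proof of Theorem 2

*Upper bound.* For bounded $\Pi$, return $\gamma$ and use Lemma 3(a). Otherwise, fix a large integer $k$ and put $n=\lfloor e^k\rfloor$. Suppose first that exact samples from $\pi$ are available.

Form the space $S=S_n$ of Lemma 2, with $\nu=\pi$. The marginal $\pi_S$ lies in $\mathcal P(\lambda)$. This follows from the argument that bounded $\nabla^2V_t$, together with eigenvalue interlacing.

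Apply the Gaussian logarithmic Sobolev inequality conditionally on the $S$ coordinates. Since $\mathbb E_\pi\nabla f=0$, Lemma 2 gives
$$\mathbb E\,\mathrm{KL}(\pi\|\pi_S\otimes\gamma)\le\tfrac12\,\mathbb E\,\mathbb E_\pi|P_{S^\perp}\nabla f|^2\lesssim\rho(n).$$
Splitting $s_n$ at $n^{1/4}$ and using Cauchy–Schwarz and (10),
$$\rho(n)\lesssim_\lambda n^{-1/2}+\sum_{i>n^{1/4}}\lambda_i^2\lesssim_\lambda R(k).$$

Let $\mathcal N$ be the set from Proposition 4 on $S$. Let $\hat\pi$ maximize the likelihood over $\mathcal N$ of $J$ new samples $Y_j\sim\pi_S$. We use the argument of Barron and Cover (1991). For every $\pi'\in\mathcal N$,
$$\mathbb E\exp\Big(\tfrac12\sum_j\log\frac{\pi'}{\pi_S}(Y_j)+\tfrac J2D(\pi_S,\pi')\Big)=1 .$$
Sum over $\mathcal N$, apply Jensen's inequality, and use the maximality of $\hat\pi$. This gives
$$\mathbb E\,D(\pi_S,\hat\pi)\le\min_{\pi'\in\mathcal N}\mathrm{KL}(\pi_S\|\pi')+\frac{2\log|\mathcal N|}{J}\lesssim_\lambda R(k)$$
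for some $J=e^{O_\lambda(k)}$.

Return $\hat q=\hat\pi\otimes\gamma$, which lies in $\mathcal P(\lambda)$. The chain rule gives
$$\mathrm{KL}(\pi\|\hat q)=\mathrm{KL}(\pi\|\pi_S\otimes\gamma)+\mathrm{KL}(\pi_S\|\hat\pi).$$
Lemma 3(a) bounds the last term by $2\kappa D(\pi_S,\hat\pi)$. It also gives $\mathrm{KL}(\hat q\|\pi)\le2\kappa\,\mathrm{KL}(\pi\|\hat q)$. Thus $\mathbb E\,\mathrm{KL}(\hat q\|\pi)\lesssim_\lambda R(k)$.

Now generate the samples by Lemma 4, with $\eta=e^{-k}/(2n+J)$. The loss never exceeds $2\kappa\tau_0$, so its expectation changes by $O_\lambda(e^{-k})$. The total cost is $e^{O_\lambda(k)}$. Take $k=\lfloor\log\Pi/C_\lambda\rfloor$ and use (10).

*Lower bound.* Let $\ell=\log\Pi$. For $j\ge0$, take
$$m_j=2^j\lceil C_\lambda\ell\rceil,\qquad\delta_j=\lambda_{2m_j}/\kappa,\qquad\ell_j=\max\{\ell,\log(m_j/\delta_j)\}.$$
Regularity gives $\log(m_j/\delta_j)\lesssim_\lambda\log m_j$. For large $C_\lambda$, Proposition 5 therefore applies to every block, and
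$$\frac{\log(m_j/\ell_j)}{\ell_j}\gtrsim_\lambda\min\Big\{1,\frac{\log(m_j/\ell)}{\ell}\Big\}.$$
Adding the block bounds as in Appendix B gives $\mathcal M(\Pi)\gtrsim_\lambda R(m_0)\gtrsim_\lambda R(\ell)$. ∎

### C.3 Proof of Proposition 4

Take a net of the orthogonal group with operator-norm mesh $\lambda_n/(2\lambda_1)$. Its size is $\exp(e^{O_\lambda(k)})$. Every envelope is dominated by $2\,\mathrm{diag}(\lambda_1,\dots,\lambda_n)$ in one of the bases of this net. It is therefore enough to treat $\Psi=2\,\mathrm{diag}(\lambda_1,\dots,\lambda_n)$.

*Step 1: weights.* Put $w_i=(i/k)^b$ for $i\le k$, and $w_i=1+2\log(i/k)$ for $k<i\le n$. Let $W=\mathrm{diag}(w)$. Then $w_i\le3k$, and regularity gives
$$\Xi:=\sum_{i\le n}w_i^2\lambda_i^2\lesssim_\lambda k^2R(k).$$
The number of multi-indices $\alpha$ with $w\cdot\alpha\le6k$ is at most
$$e^{6k}\prod_i(1-e^{-w_i})^{-1}\le e^{6k}\prod_{i\le k}2(k/i)^b\,\prod_{i>k}e^{(k/i)^2}=e^{O_\lambda(k)} .$$

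A function $F$ with orthonormal Hermite coefficients $F_\alpha$ satisfies
$$\sum_{i,j}w_iw_j\,\mathbb E_\gamma|\partial_i\partial_jF|^2=\sum_\alpha\Big((w\cdot\alpha)^2-\sum_iw_i^2\alpha_i\Big)|F_\alpha|^2\ge18k^2\sum_{w\cdot\alpha>6k}|F_\alpha|^2 .\tag{11}$$

*Step 2: the flow respects the weights.* Put $H_s=\nabla^2V_{s^2}(sT_s)$ and $A_s=\nabla_zT_s$. Then $\partial_sA_s=-sH_sA_s$, so the propagator $A_{u,r}$ from time $u$ to time $r$ is a contraction. Integrating twice,
$$A_s=I-\int_0^srH_r\,dr+\int_0^s\!\!\int_0^rru\,H_rA_{u,r}H_u\,du\,dr .$$
Each $H_r$ has the form $\Psi^{1/2}B_r\Psi^{1/2}$ with $\|B_r\|_{\rm op}\le1$. Hence $A_s=I+\Psi^{1/2}M_s\Psi^{1/2}$ with $\|M_s\|_{\rm op}\lesssim_\lambda1$.

Since $\max_iw_i\lambda_i\le\sqrt\Xi$, it follows that
$$A_sWA_s^\top\preceq\widetilde W:=2W+C_\lambda\sqrt\Xi\,\Psi .$$
Since $\sum_i\lambda_i^4<\infty$, we have $\mathrm{tr}(\widetilde W\Psi\widetilde W\Psi)\lesssim_\lambda\Xi$.

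*Step 3: second derivatives.* The vector $Y_s=\partial_i\partial_jT_s$ solves
$$\partial_sY_s=-sH_sY_s-Z_s,\qquad Y_0=0,\qquad Z_s=s^2\,\nabla^3V_{s^2}(sT_s)[A_se_i,A_se_j].$$
Since $H_s\succeq0$, we have $|Y_s|\le\int_0^s|Z_r|\,dr$. Also $\partial_i\partial_j\Gamma_f=-\partial_sY_s$. Therefore
$$\|\partial_i\partial_j\Gamma_f\|_{L^2(ds)}\le\kappa\|Z\|_{L^2(ds)} .$$
Sum the squares with weights $w_iw_j$, substitute $t=s^2$, and use Step 2 and Lemma 3(c):
$$\sum_{i,j}w_iw_j\|\partial_i\partial_j\Gamma_f\|^2\le\kappa^2\,\mathbb E\int_0^1\sum_l\mathrm{tr}(K_l\widetilde WK_l\widetilde W)\,dt\lesssim_\lambda\Xi .$$
By (11), discarding the Hermite terms with $w\cdot\alpha>6k$ costs $O_\lambda(R(k))$ in squared norm.

*Step 4: discretization.* By (8),
$$\partial_s\Gamma_f=-s\nabla\Delta V_{s^2}(sT_s)+sH_s\Gamma_f+H_sT_s .$$
We have $|\nabla\Delta V|^2\le n\sum_l\|K_l\|_F^2$ and $\|T_s\|_{L^2(\gamma)}\le\sqrt n+\|\Gamma_f\|$. Lemma 3(b), and Lemma 3(c) with $W=I$, give $\|\partial_s\Gamma_f\|^2\lesssim_\lambda n$. Averaging over $e^{O_\lambda(k)}$ equal time intervals therefore costs another $O_\lambda(R(k))$.

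Thus every $\Gamma_f$ lies within $O_\lambda(\sqrt{R(k)})$ of the ball of radius $\sqrt{\tau_0}$ in a fixed subspace of dimension $e^{O_\lambda(k)}$. Cover this ball at scale $\sqrt{R(k)}$. This divides the posteriors into $\exp(e^{O_\lambda(k)})$ classes, each of diameter $O_\lambda(\sqrt{R(k)})$ in $\Gamma$. Choose one posterior from each nonempty class and apply Lemma 3(b). ∎

### C.4 Proof of Proposition 5

Let $\Phi(y)=(y/|y|)^{\otimes k}$, and let $g$ be a standard Gaussian tensor in $(\mathbb R^m)^{\otimes k}$. We use two lemmas, proved in Section C.5.

**Lemma 5.** Put $h(y)=\langle g,\Phi(y)\rangle$. Then $\mathbb E\sup|h|\lesssim\sqrt{km}$. For each fixed $x\ne0$, with probability at least $1-e^{-5m}$,
$$|h(y)-h(x)-\langle\nabla h(x),y-x\rangle|\le Ck\sqrt m\,\frac{|y-x|^2}{|x|^2}\quad\text{for all }y\neq0 .$$

**Lemma 6.** Let $K\ge\max\{2,m,1/\delta\}$. Consider even functions $F$ on $\mathbb R^m$ with $|F|,|\nabla F|\le K$ and $\mathrm{Lip}(\nabla F)\le\delta/4$. Each can be assigned a smooth even $\widetilde F$ with
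$$\|\widetilde F-F\|_\infty\le1/K,\qquad\|\nabla^2\widetilde F\|_{\rm op}\le\delta/2 ,$$
in such a way that, for each $x$, the vector $\nabla\widetilde F(x)$ takes at most $\exp(Cm^3\log K)$ values as $F$ varies.

We also use the extension theorem of Le Gruyer (2009). Suppose affine functions $(P_x)_{x\in E}$, indexed by $E\subset\mathbb R^m$, satisfy
$$|P_x(y)-P_{x'}(y)|\le\tfrac\Lambda2\big(|y-x|^2+|y-x'|^2\big)$$
for all $x,x'\in E$ and all $y$. Then there is a function with $\Lambda$-Lipschitz gradient whose first-order Taylor polynomial at each $x\in E$ is $P_x$.

*Step 1: parameters.* Fix a universal $a>0$ such that the annulus $a\sqrt m\le|x|\le\sqrt m/a$ has Gaussian measure at least $1-e^{-5m}$. We then choose small constants $c_2$ and $c_1$, in that order, and finally a large $C_0$. A large $C_0$ forces $m$ and $\ell$ to be large.

Let $k$ be the smallest even integer that is at least $200\ell/\log(m/\ell)$. Put $\sigma=c_1\delta\sqrt m/k$. Then $k\ge200$ and $k/(a^2m)\le\sqrt{\ell/m}$, and we have
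$$\Big(\frac{k}{a^2m}\Big)^{k/2}\le e^{-50\ell},\qquad e^{-\ell}\le\sigma\le\frac{\sqrt m}4 .\tag{12}$$

Let $G_g=\sigma\langle g,\Phi\rangle$ and $\nu=\mathcal N(0,(1+\delta/2)^{-1}I)$. The covariance of $G_g$ at two points is $\sigma^2\varrho^k$, where $\varrho$ is the cosine of the angle between them.

*Step 2: typical tensors.* Call $x$ *good* if it lies in the annulus and the first-order Taylor remainder of $G_g$ at $x$ is at most $c_2\delta|y-x|^2$ in absolute value for all $y\neq0$. Call $g$ *typical* if
$$\gamma(\text{not good})\le e^{-4m},\qquad\sup|G_g|\le m,\qquad Z_g:=\mathbb E_\nu e^{G_g}\ge e^{\sigma^2/4}.$$
For small $c_1$, Lemma 5 and Markov's inequality show that each of the first two conditions holds with probability at least $0.9$.

For the third, note that $\mathbb EZ_g=e^{\sigma^2/2}$. Under $\nu\otimes\nu$, the even moments of $\varrho$ are at most those of $\mathcal N(0,1/m)$. Therefore
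$$\frac{\mathrm{Var}\,Z_g}{(\mathbb EZ_g)^2}=\mathbb E\big[e^{\sigma^2\varrho^k}-1\big]\le\sigma^2(\mathbb E\varrho^{2k})^{1/2}\big(\mathbb Ee^{2\sigma^2\varrho^2}\big)^{1/2}\le2\sigma^2e^{-50\ell}.$$
Chebyshev's inequality and (12) give the third condition with probability at least $0.9$. Thus $g$ is typical with probability at least $1/2$.

*Step 3: admissible posteriors.* Fix a typical $g$. The Taylor polynomials of $G_g$ at good points satisfy the extension hypothesis with $\Lambda=2c_2\delta$. Both $G_g$ and the good set are symmetric, so we may take the extension $F_0$ to be even. Then $\nabla F_0(0)=0$, and comparison with any good point gives $|F_0(0)|\lesssim m$.

Put $F=F_0(0)+\chi\,(F_0-F_0(0))$, where the radial cutoff $\chi$ passes from 1 to 0 between the radii $\sqrt m/a$ and $2\sqrt m/a$. Then $F=G_g$ on the good set, $|F|,|\nabla F|\lesssim m$, and $\mathrm{Lip}(\nabla F)\le Cc_2\delta\le\delta/4$.

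Apply Lemma 6 with $K=e^{3\ell}$ to obtain $\widetilde F_g$, and put
$$f_g=\tfrac\delta4|x|^2-\widetilde F_g .$$
This function is even, with $0\preceq\nabla^2f_g\preceq\delta I$. Its posterior is $\pi_g\propto e^{\widetilde F_g}\nu$. Since $0\le f_g-f_g(0)\le|x|^2/2$, we have $d\pi_g/d\gamma\le2^{m/2}$. The same bound holds for $\nu$.

For typical $g$ and $g'$, these facts give
$$\big|\mathbb E_{\pi_g}\widetilde F_{g'}-\mathbb E_{\pi_g}G_{g'}\big|\le e^{-3\ell}+Cm\,2^{m/2}e^{-4m}\le\sigma^2/48 .\tag{13}$$
Since $\mathrm{KL}(\pi_g\|\nu)\ge0$, they also give
$$\mathbb E_{\pi_g}\widetilde F_g\ge\log\mathbb E_\nu e^{\widetilde F_g}\ge\log\big(e^{\sigma^2/4}-2^{m/2}e^{-3m}\big)-e^{-3\ell}\ge\sigma^2/5 .\tag{14}$$

*Step 4: separation.* Fix a typical $g$. The measure $\pi_g$ is centered and is a log-concave perturbation of $\gamma$. The moment inequality of Brascamp and Lieb (1976, Theorem 5.1) gives $\mathbb E_{\pi_g}\langle x,v\rangle^k\le\mathbb E_\gamma x_1^k\le k^{k/2}$ for unit $v$. Splitting according to whether $|x|<a\sqrt m$, we obtain
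$$\mathbb E_{\pi_g\otimes\pi_g}\varrho^k\le2^{m/2}e^{-5m}+\Big(\frac k{a^2m}\Big)^{k/2}\le2e^{-50\ell}.$$

For an independent Gaussian tensor $g'$, the variable $\mathbb E_{\pi_g}G_{g'}$ is therefore centered Gaussian with variance at most $2\sigma^2e^{-50\ell}$. By (12), it exceeds $\sigma^2/16$ with probability at most $\exp(-e^{47\ell})$. Conditioning $g'$ to be typical at most doubles this probability.

A union bound yields $\lceil\exp(e^{40\ell})\rceil$ typical tensors with $\mathbb E_{\pi_g}G_{g'}\le\sigma^2/16$ for every ordered pair of distinct members. For each such pair, (13) and (14) give
$$\mathrm{KL}(\pi_g\|\pi_{g'})+\mathrm{KL}(\pi_{g'}\|\pi_g)=(\mathbb E_{\pi_g}-\mathbb E_{\pi_{g'}})(\widetilde F_g-\widetilde F_{g'})\ge\sigma^2/5 .$$
Lemma 3(a), with condition number at most 2, gives $D(\pi_g,\pi_{g'})\ge\sigma^2/40$. By (9), any distribution has KL error below $\sigma^2/80$ for at most one member of the family.

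*Step 5: counting.* Fix the algorithm's randomness. By Lemma 6, each query has at most $\exp(e^{5\ell})$ possible answers. The algorithm therefore has at most $\exp(e^{6\ell})$ possible outputs on the family. Its error is at least $\sigma^2/80$ on at least half of the family. Averaging over the randomness and recalling the definition of $\sigma$ completes the proof. ∎

### C.5 Supporting proofs

**Proof of Lemma 3.** For an adapted control $v$, put $\|v\|^2=\mathbb E\int_0^1|v_t|^2dt$ and $X^v_t=B_t+\int_0^tv_s\,ds$. Consider the functional of Boué and Dupuis (1998),
$$J_f(v)=\mathbb Ef(X_1^v)+\tfrac12\|v\|^2+\log\mathbb E_\gamma e^{-f}.$$
Itô's formula and (8) give
$$J_f(v)=\tfrac12\,\mathbb E\int_0^1|v_t+\nabla V_t(X^v_t)|^2dt .$$
Its minimum is zero, attained at $u^f_t=-\nabla V_t(X_t)$. From its definition, $J_f$ is 1-strongly convex and $\kappa$-smooth, so
$$\tfrac12\|v-u^f\|^2\le J_f(v)\le\tfrac\kappa2\|v-u^f\|^2 .$$
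We also have $\mathrm{KL}(\mathrm{law}(X^v_1)\|\gamma)\le\frac12\|v\|^2$ (Lehec, 2013, Proposition 1). Consequently,
$$\mathrm{KL}(\pi_f\|\pi_g)\le J_g(u^f)\le\tfrac\kappa2\|u^f-u^g\|^2 .\tag{15}$$

(a) By (3) and conditional Jensen, $\|u^f\|^2,\|u^g\|^2\le\tau_0$. This gives the bound $2\kappa\tau_0$.

Next, $J_f+J_g=2J_{(f+g)/2}+D(\pi_f,\pi_g)$. Evaluating at the minimizer of $J_{(f+g)/2}$ gives $D(\pi_f,\pi_g)\ge\frac14\|u^f-u^g\|^2$. Combine this with (15).

(b) The substitution $t=s^2$ gives
$$J_g(u^f)=\int_0^1s\,\mathbb E_\gamma\big|\Gamma_f-\nabla V^g_{s^2}(sT^f_s)\big|^2ds .$$
Moreover,
$$\big|\nabla V^g_{s^2}(sT^f_s)-\Gamma_g\big|\le\lambda_1|T_s^f-T_s^g|\le\lambda_1\int_0^s|\Gamma_f-\Gamma_g|\,dr .$$
The triangle inequality and (15) give the first claim. The second follows from (3), as for $u^f$.

(c) Differentiate (8) twice. The process $H_t=\nabla^2V_t(X_t)$ satisfies $dH_t=H_t^2\,dt+\sum_lK_l\,dB^l_t$. The drift of $\mathrm{tr}(WH_tWH_t)$ is therefore
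$$2\,\mathrm{tr}(WH_tWH_t^2)+\sum_l\mathrm{tr}(K_lWK_lW).$$
The first term is nonnegative, and $0\le\mathrm{tr}(WH_tWH_t)\le\mathrm{tr}(W\Psi W\Psi)$. Integrate and take expectations. ∎

**Proof of Lemma 4.** Discretize $d\theta=-(\theta+\nabla f(\theta))\,dt+\sqrt2\,dB$ by freezing $\nabla f$ on intervals of length $h\le1/\kappa$ and solving the linear part exactly. Run the scheme for time $T$.

For the stationary diffusion, reversibility and the spectral theorem give
$$\mathbb E|\nabla f(\theta_t)-\nabla f(\theta_0)|^2\le2t\,\mathbb E_\pi\|\nabla^2f\|_F^2\le2t\tau_0 .$$
By Girsanov's theorem and Pinsker's inequality, the scheme started from $\pi$ ends within total variation distance $\sqrt{Th\tau_0}$ of $\pi$.

The one-step mean map is $e^{-h}$-Lipschitz. Couple the schemes started from $\pi$ and $\gamma$ synchronously until the last step, and compare the Gaussian laws of that step. By (3), their final laws are within total variation distance $Ce^{-T}\sqrt{\tau_0/h}$.

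Choose $T\asymp_\lambda\log(1/\eta)$ large enough and $h\asymp_\lambda\eta^2/T$ small enough. Starting from $\gamma$, the scheme then uses $T/h=O_\lambda(\eta^{-3})$ evaluations. ∎

**Proof of Lemma 5.** The map $\Phi$ is $\sqrt k$-Lipschitz on the sphere, so the Sudakov–Fernique inequality gives the first claim.

For the second, homogeneity lets us take $|x|=1$. The $j$th derivative of $\alpha\mapsto(\cos\alpha,\sin\alpha)^{\otimes k}$ has squared norm $|(\cos^k)^{(2j)}(0)|\lesssim k^j$. The chain rule and polarization give $\|D^j\Phi(y)\|\lesssim k^{j/2}$ for $j\le3$ and $|y|\ge1/2$.

Let $Z_y$ be the Taylor remainder divided by $|y-x|^2$. For $|y-x|\ge1/2$,
$$|Z_y|\le8\sup|h|+2|\nabla h(x)|,$$
and the right side has mean $O(\sqrt{km})$.

For the remaining points, write $y=x+tv/\sqrt k$ with $|v|=1$. Then $Z_y=k\langle g,\zeta(t,v)\rangle$, where
$$\zeta(t,v)=\frac1k\int_0^1(1-s)\,D^2\Phi\big(x+stv/\sqrt k\big)[v,v]\,ds .$$
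This formula gives $|\zeta|\lesssim1$, and the definition of the remainder gives $|\zeta|\le(2+t)/t^2$. Also, $\zeta$ is $C$-Lipschitz in $t$ and $C(1+t)$-Lipschitz in $v$. Its range can therefore be covered at scale $\eta\le1$ by $(C/\eta)^{2m+2}$ balls.

Dudley's inequality gives $\mathbb E\sup_y|Z_y|\lesssim k\sqrt m$. Every $Z_y$ has standard deviation $O(k)$, so Gaussian concentration completes the proof. ∎

**Proof of Lemma 6.** Let $F_1=F*\mathcal N(0,K^{-4}I)$. Then $\|F_1-F\|_\infty\le K^{-3}$, $\|\nabla^2F_1\|_{\rm op}\le\delta/4$ and $\|\nabla^3F_1\|_{\rm op}\le K^2$.

Take $m+1$ cubical grids of side $h$, with the $j$th shifted by $jh(1,\dots,1)/(m+1)$. Each coordinate of a point is at distance less than $h/(2m+2)$ from the walls of at most one grid. Hence, in some grid, the point is at least this far from every wall.

Normalizing product bump functions therefore gives a smooth partition of unity $(\phi_Q)$ with three properties:

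- each $\phi_Q$ is supported strictly inside its cube $Q$;
- at most $m+1$ of them are nonzero near any point;
- their derivatives of order $j\le2$ are bounded by $K^Ch^{-j}$.

Let $P_Q$ be the second-order Taylor polynomial of $F_1$ at the center of $Q$, with its coefficients rounded to multiples of $h^3$. On $Q$, the derivatives of $P_Q-F_1$ of order $j\le2$ are bounded by $K^Ch^{3-j}$.

Thus $\sum_Q\phi_QP_Q-F_1=\sum_Q\phi_Q(P_Q-F_1)$ and its first two derivatives are bounded by $K^Ch$. Take $h=K^{-C'}$ with $C'$ large, and let $\widetilde F$ be the even part of $\sum_Q\phi_QP_Q$.

Near any point, $\widetilde F$ is determined by $O(m^3)$ rounded coefficients, and each takes at most $K^{O(1)}$ values. This gives the stated count. ∎
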